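\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\proj}{\mathrm{proj}}

\title{Sensitivity analysis of nonmonotone variational inequalities via unique solvability of the linearized problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with variational inequalities of second kind in a Hilbert space in which all the data depend on a parameter. Adly and Bourdin proved that the solution is differentiable when the convex function has a proper second epi-derivative and the operator is Lipschitz continuous, strongly monotone and semi-differentiable. For demicontinuous pseudomonotone operators, we replace these three hypotheses on the operator by a compactness condition on its difference quotients and by well-posedness of the linearized problem. The existence of a differentiable branch of solutions is then a conclusion, and no a priori estimate is assumed. Both conditions are optimal. The first is equivalent to the validity of the conclusion for all functions whose second epi-derivative is the indicator of a point. Given the first, the second is equivalent to its validity for all functions with a prescribed second epi-derivative. The main theorem holds for general maximal monotone operators in place of subdifferentials. It is applied to degenerate convex minimization problems and to an obstacle problem whose operator is neither monotone nor Lipschitz continuous near the reference solution.
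\end{abstract}

\tableofcontents

\section{Introduction}
Throughout, $\HH\neq\{0\}$ is a real Hilbert space, not necessarily separable, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The closed ball of center $w$ and radius $r$ is $\Ball(w,r)$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The parameters $\tau$ and $\tau_n$ are always positive.

\subsection{Context of the paper}
Consider, for $t\geq0$, the problem of finding $y$ such that
\begin{equation}\label{VI}
\forall z\in\HH,\quad \langle A(t,y),z-y\rangle+f(t,z)-f(t,y)\geq\langle x(t),z-y\rangle ,
\end{equation}
where $f(t,\cdot)$ is proper, lower semi-continuous and convex. It is the case $B=\partial f$ of the inclusion
\begin{equation}\label{GE}
x(t)\in A(t,y)+B(t,y),
\end{equation}
with $B(t,\cdot)$ maximal monotone. The question is whether a solution $\bar y$ at $t=0$ continues into a branch of solutions that is differentiable at $t=0$.

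Mignot \cite{Mig} and Haraux \cite{Har} answered it for projections onto polyhedric sets. Rockafellar \cite{Roc90} and Do \cite{Do} identified twice epi-differentiability as the relevant property of a $t$-independent function $f$. Adly and Bourdin \cite{AB} allowed all the data to vary. Their main theorem assumes that $x$ is differentiable at $0$, that $f$ has a proper second epi-derivative, and that $A$ is semi-differentiable, uniformly Lipschitz continuous and uniformly strongly monotone. It concludes that $y'(0)$ exists and solves a linearized variational inequality. Adly and Rockafellar \cite{AR} extended this theorem to \eqref{GE}, and Wachsmuth \cite[Theorem~12]{W} localized it. Both extensions keep the three hypotheses on $A$.

The closest infinite-dimensional results without strong monotonicity assume stability of the perturbed problem. Christof and Wachsmuth \cite[Assumption~2.2]{CW} start from a given branch satisfying $\|y(t)-\bar y\|\leq Lt$, along which $A$ has a linear expansion. Their function $f$ is $t$-independent, but they allow nonconvex functions and Banach spaces, which we do not. Similarly, \cite[Remark~13]{W} trades strong monotonicity for the assumption that the perturbed problems are uniquely solvable with a Lipschitz estimate. Implicit function theorems of Robinson's type \cite{Rob80,Don} do provide solutions. They require a fixed set-valued part and an approximation of $A$ with an error of small Lipschitz constant.

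In finite dimension, topological arguments are known to give solvability under pointwise differentiability assumptions. We refer to Halkin \cite{Hal} for equations, and to King and Rockafellar \cite{KR} and \cite[Chapter~5]{FP} for generalized equations. The use of contingent derivatives below follows \cite{KR}.

\subsection{Contributions of the paper}
We work with demicontinuous pseudomonotone operators $A(t,\cdot)$. At the reference point we impose a compactness condition (K) on the difference quotients of $A$ (Definition~\ref{defK}). It holds under the hypotheses of \cite{AB,AR} and \cite[Theorem~12]{W}. It is stable under compact perturbations of any size and sign, and in finite dimension it only says that the quotients are bounded. We obtain the following results.

\begin{itemize}
\item Under (K), well-posedness of the linearized problem implies that \eqref{GE} has a differentiable branch through $\bar y$, and that all solutions at distance $O(t)$ from $\bar y$ have the same first-order expansion (Theorem~\ref{main}). The operator $A$ need not be monotone, Lipschitz continuous or semi-differentiable.
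\item If $A$ satisfies (K) and is semi-differentiable, then this conclusion holds for every differentiable $x$ \emph{if and only if} the linearized problem is uniquely solvable for every right-hand side (Corollary~\ref{coriff}). If $A$ is also monotone, unique solvability for the single right-hand side $x'(0)$ suffices, and the expansion is valid for all solutions (Theorem~\ref{main}(a) and Proposition~\ref{propall}).
\item Neither (K) nor the well-posedness assumption can be weakened in a theorem whose only hypothesis on $f$ concerns its second epi-derivative, normalized as in Definition~\ref{defepi} (Theorem~\ref{converse}).
\end{itemize}

The main difficulty is the existence of solutions. The rescaled problems converge to the linearized one only in a graphical sense, and not uniformly on balls, so a contraction argument is not available. We use Galerkin approximations, as in the degree theories for operators of monotone type \cite{Bro,KS}, applied to Robinson's normal map \cite{Rob92}. These finite-dimensional maps need not inherit injectivity from the linearized problem. We show that their degree is nevertheless nonzero, by composing them with a map built from an approximate inverse and applying the product formula. The approximate inverse is obtained from a partition of unity, in the spirit of Cellina \cite{Cel}.

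\subsection{Applications and additional comments}
We first remove the strong convexity assumption from the application to convex minimization given in \cite{AB}. We then treat a quasilinear problem with a moving obstacle, a non-Lipschitz reaction term and a possibly indefinite linearization. Three short examples describe the limits of the theory.

\subsection{Organization of the paper}
Section~\ref{sec2} collects the tools. Section~\ref{sec3} presents the setting and condition (K). The main results are proved in Section~\ref{sec4}. Sections~\ref{sec5} and~\ref{sec6} contain the applications and the examples.

\section{Recalls on monotone operators and degree theory}\label{sec2}

\subsection{Graphical and Mosco convergence}\label{secmon}
By Minty's theorem, $C\mapsto J_C:=(\Id+C)^{-1}$ is a bijection from the maximal monotone operators onto the \emph{firmly nonexpansive} maps $J:\HH\to\HH$, that is, those satisfying
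\[ \langle Jz-Jz',z-z'\rangle\geq\|Jz-Jz'\|^2 .\]
One has $b\in C(u)$ if and only if $u=J_C(u+b)$. Maximal monotone operators $C_n$ converge graphically to a maximal monotone operator $C$ if and only if $J_{C_n}\to J_C$ pointwise \cite[Proposition~3.60]{Att}.

Let $\Gamma_0(\HH)$ be the set of proper lower semi-continuous convex functions on $\HH$, and let $\delta_K$ be the indicator function of a set $K$. A sequence $(\varphi_n)$ \emph{Mosco converges} to $\varphi$ if $\liminf\varphi_n(v_n)\geq\varphi(v)$ whenever $v_n\rightharpoonup v$, and if for each $v$ there is $v_n\to v$ with $\limsup\varphi_n(v_n)\leq\varphi(v)$. For functions in $\Gamma_0(\HH)$, this implies that $\partial\varphi_n\to\partial\varphi$ graphically, by Attouch's theorem \cite[Theorem~3.66]{Att}. Convergence of a family indexed by $\tau$ means convergence along every sequence $\tau_n\to0$.

A map is \emph{demicontinuous} if it is continuous from the strong to the weak topology. Let $K$ be a closed ball or $\HH$, let $M:K\to\HH$ be monotone and demicontinuous, and let $C$ be maximal monotone with a domain that meets the interior of $K$. Then $M+\partial\delta_K+C$ is maximal monotone \cite[Theorems~1 and~3]{Roc70}. The preimage of a point under a maximal monotone operator is convex. It is a singleton if the operator is also strongly monotone.

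The next lemma is a variant of a classical argument from \cite{BCP}.

\begin{lemma}\label{lemBCP}
Let $C_n$ and $C$ be maximal monotone, with $J_{C_n}\to J_C$ pointwise on a closed subspace $\HH_0$. Let $u_n,b_n\in\HH_0$ satisfy $b_n\in C_n(u_n)$, $u_n\rightharpoonup u$ and $b_n\rightharpoonup b$. Then
\[ \liminf\langle b_n,u_n-u\rangle\geq\|u-J_C(u+b)\|^2 .\]
\end{lemma}

\begin{proof}
Put $v_n:=J_{C_n}(u+b)\to v:=J_C(u+b)$. Since $u+b-v_n\in C_n(v_n)$,
\[ 0\leq\langle b_n-(u+b-v_n),u_n-v_n\rangle=\langle b_n,u_n-u\rangle-\|u-v\|^2+o(1).\qedhere\]
\end{proof}

\subsection{Recalls about the Brouwer degree}\label{secdeg}
Let $F$ be a Euclidean space and let $\Omega\subset F$ be open, possibly unbounded. Let $N:\overline\Omega\to F$ be continuous with $N-\Id$ bounded. For $k\notin N(\partial\Omega)$, we write $\deg(N,\Omega,k)$ for the Brouwer degree on the intersection of $\Omega$ with a sufficiently large open ball. It has the usual normalization, existence and excision properties. It is invariant under admissible homotopies that stay at a uniformly bounded distance from $\Id$. See \cite[Chapter~1]{Dei}.

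For bounded $\Omega$, continuous $G:F\to F$ and $h\notin G(N(\partial\Omega))$, the product formula \cite[Theorem~5.1]{Dei} reads
\[ \deg(G\circ N,\Omega,h)=\sum_{W}\deg(N,\Omega,W)\deg(G,W,h),\]
where $W$ runs over the bounded components of $F\setminus N(\partial\Omega)$. Consequently,
\begin{equation}\label{product}
\deg(G\circ N,\Omega,h)\neq0\ \Longrightarrow\ \exists k\in G^{-1}(h),\quad \deg(N,\Omega,k)\neq0 .
\end{equation}
If $G-\Id$ is bounded, then \eqref{product} also holds for unbounded $\Omega$. Indeed $G^{-1}(h)$ is bounded, so one large ball serves for all the degrees involved.

\section{Setting, objective and generalized derivatives}\label{sec3}

\subsection{Setting and main objective}
Let $U$ be an open ball centered at $\bar y\in\HH$, or $U=\HH$. Let $A:\R_+\times U\to\HH$, $B:\R_+\times\HH\rightrightarrows\HH$ and $x:\R_+\to\HH$. The following assumptions are in force from now on.
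\begin{itemize}
\item Each $B(t,\cdot)$ is maximal monotone, and $\bar v:=x(0)-A(0,\bar y)\in B(0,\bar y)$.
\item Each $A(t,\cdot)$ is demicontinuous and \emph{pseudomonotone}, in the generalized sense of \cite{BH}. This means that if $y_n,y\in U$, $y_n\rightharpoonup y$, $A(t,y_n)\rightharpoonup a$ and $\limsup\langle A(t,y_n),y_n-y\rangle\leq0$, then $a=A(t,y)$ and $\langle A(t,y_n),y_n-y\rangle\to0$.
\end{itemize}
In finite dimension the second assumption is just continuity. In general it holds for the sum of a monotone demicontinuous map and a sequentially weak-to-strong continuous map.

Let $S(t)$ be the set of solutions of \eqref{GE} in $U$. It may be empty or contain several points. Our objective is the following property.

\begin{definition}\label{defder}
We say that $S$ \emph{admits the derivative} $w\in\HH$ if:
\begin{enumerate}
\item[(D1)] there exist $t_0>0$ and a selection $y(t)\in S(t)$, $0\leq t\leq t_0$, with $y(0)=\bar y$ and $y'(0)=w$;
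\item[(D2)] $(y_n-\bar y)/\tau_n\to w$ whenever $\tau_n\to0$, $y_n\in S(\tau_n)$ and $\|y_n-\bar y\|=O(\tau_n)$.
\end{enumerate}
\end{definition}

When $S$ is single-valued, as in \cite{AB}, this is exactly differentiability of the solution at $t=0$. We put $U_\tau:=(U-\bar y)/\tau$, $h_\tau:=(x(\tau)-x(0))/\tau$ and
\[ A_\tau(u):=\frac{A(\tau,\bar y+\tau u)-A(0,\bar y)}{\tau},\qquad B_\tau(u):=\frac{B(\tau,\bar y+\tau u)-\bar v}{\tau}. \]
Then $B_\tau$ is maximal monotone, $A_\tau$ is demicontinuous and pseudomonotone on $U_\tau$, and any bounded set lies in $U_\tau$ for small $\tau$. Moreover,
\[ \Sigma_\tau:=\frac{S(\tau)-\bar y}{\tau}=\{u\in U_\tau\mid h_\tau\in A_\tau(u)+B_\tau(u)\}. \]
Property (D1) is equivalent to $\mathrm{d}(w,\Sigma_\tau)\to0$.

\subsection{Derivatives of the data}
As in \cite{AB}, $A$ is \emph{semi-differentiable} at $\bar y$ if, for each $w$, the strong limit $D_sA(w)$ of $A_\tau(u)$ as $(\tau,u)\to(0,w)$ exists. The map $D_sA$ is then continuous. The following derivative is defined for every $A$.

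\begin{definition}[Weak contingent derivative]
For $w\in\HH$, let $D_cA(w)$ be the set of weak limits of sequences $A_{\tau_n}(w_n)$ with $\tau_n\to0$ and $w_n\to w$.
\end{definition}

If $A$ is semi-differentiable, then $D_cA=D_sA$. On the other hand, for $\HH=\R$, $\bar y=0$, $A(0,y)=y$ and $A(t,y)=y+t\tanh(y/t^2)$, one finds $D_cA=\Id+\partial|\cdot|$.

The operator $B$ is \emph{proto-differentiable} at $\bar y$ for $\bar v$ if $B_\tau$ converges graphically. The limit is its \emph{proto-derivative}.

\begin{definition}[Normalized second epi-derivative]\label{defepi}
Let $f(t,\cdot)\in\Gamma_0(\HH)$ for all $t\geq0$. We call $\varphi\in\Gamma_0(\HH)$ a \emph{normalized second epi-derivative} of $f$ at $\bar y$ for $\bar v$ if, for some real numbers $c_\tau$, the functions
\[ u\mapsto\frac{f(\tau,\bar y+\tau u)-c_\tau-\tau\langle\bar v,u\rangle}{\tau^2} \]
Mosco converge to $\varphi$.
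\end{definition}

The subdifferential of this quotient is $(\partial f)_\tau$. By Attouch's theorem, $\partial f$ then has the maximal monotone proto-derivative $\partial\varphi$.

\begin{remark}
The hypothesis of \cite{AB} is the case $c_\tau=f(\tau,\bar y)$, and the possibility of other choices is noted in \cite[Section~6.1]{AB}. This freedom enlarges the class. For $f(t,y)=|y-t|$ and $\bar y=\bar v=0$, the second epi-derivative of \cite{AB} is improper, whereas $c_\tau=0$ gives $\varphi=\delta_{\{1\}}$.
\end{remark}

\subsection{A compactness condition}
The two requirements below are asymptotic forms of quasi-boundedness and of the condition $(S)_+$; see \cite{BH,Bro}.

\begin{definition}[Condition (K)]\label{defK}
We say that $A$ satisfies (K) if the following hold for all $\tau_n\to0$ and all bounded sequences $(u_n)$, where $a_n:=A_{\tau_n}(u_n)$.
\begin{enumerate}
\item[(K1)] If $\langle a_n,u_n-w_n\rangle$ is bounded above for some strongly convergent sequence $(w_n)$, then $(a_n)$ is bounded.
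\item[(K2)] If $u_n\rightharpoonup u$ and $\limsup\langle a_n,u_n-u\rangle\leq0$, then $u_n\to u$.
\end{enumerate}
\end{definition}

Taking $w_n=u_n$ in (K1) shows that $(\tau,u)\mapsto A_\tau(u)$ is bounded near $(0,w)$, for every $w$. In finite dimension, (K) is equivalent to this boundedness.

\begin{proposition}\label{propK}
Condition {\rm(K)} holds in each of the following cases:
\begin{enumerate}
\item[{\rm(i)}] $A$ is semi-differentiable at $\bar y$, and $A(t,\cdot)$ is strongly monotone with a constant $\alpha>0$ independent of $t$;
\item[{\rm(ii)}] $A=A^1+A^2$, where $A^1$ satisfies {\rm(K)} and $(A^2_{\tau_n}(u_n))$ is relatively compact whenever $\tau_n\to0$ and $(u_n)$ is bounded;
\item[{\rm(iii)}] $A$ is Fr\'echet differentiable at $(0,\bar y)$, and $\nabla_yA(0,\bar y)$ is the sum of a coercive and a compact linear operator.
\end{enumerate}
\end{proposition}

\begin{proof}
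(i) Consider the situation of (K1), with $w_n\to w$, and put $\ell_n:=1+\|a_n\|\,\|w_n-w\|$. For each $v\in\HH$, monotonicity gives a constant $c_v$ such that, for large $n$,
\[ \langle a_n,v\rangle\leq\langle a_n,u_n-w\rangle-\langle A_{\tau_n}(w+v),u_n-w-v\rangle\leq c_v\ell_n .\]
By the uniform boundedness principle, $\|a_n\|\leq c\,\ell_n$ for some $c$. Since $w_n\to w$, the sequence $(a_n)$ is bounded. Property (K2) follows from
\[ \alpha\|u_n-u\|^2\leq\langle a_n-A_{\tau_n}(u),u_n-u\rangle=\langle a_n,u_n-u\rangle+o(1).\]

(ii) The contribution of $A^2$ is bounded in (K1) and tends to $0$ in (K2).

(iii) Apply (i) to the coercive part of $\nabla_yA(0,\bar y)$, and then apply (ii).
\end{proof}

\section{Main results}\label{sec4}

\subsection{Bounded solutions of the rescaled problems}
The following lemma will be applied both to the rescaled problems and to their Galerkin approximations.

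\begin{lemma}\label{lemcomp}
Assume {\rm(K)}. Let $E$ and $C_n$ be maximal monotone, with $J_{C_n}\to J_E$ pointwise on a closed subspace $\HH_0$, and put $T:=D_cA+E$. Let $\tau_n\to0$, let $(u_n)$ be bounded, and suppose that
\[ k_n\in A_{\tau_n}(u_n)+C_n(u_n),\qquad k_n\rightharpoonup k,\]
where $u_n$, $k_n$ and $A_{\tau_n}(u_n)$ belong to $\HH_0$. Then:
\begin{enumerate}
\item[{\rm(i)}] $\liminf\langle k_n-k,u_n\rangle\geq0$;
\item[{\rm(ii)}] if $k_n\to k$, then $(u_n)$ is relatively compact and its cluster points belong to $T^{-1}(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_n:=A_{\tau_n}(u_n)$ and $v_n:=J_{C_n}(0)$. The sequence $(v_n)$ converges and $-v_n\in C_n(v_n)$. Monotonicity of $C_n$ gives
\[ \langle a_n,u_n-v_n\rangle\leq\langle k_n+v_n,u_n-v_n\rangle,\]
so $(a_n)$ is bounded by (K1). Every subsequence therefore has a further subsequence along which $u_n\rightharpoonup u$, $a_n\rightharpoonup a$, and the limits
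\[ \ell_1:=\lim\langle a_n,u_n-u\rangle,\qquad \ell_2:=\lim\langle k_n-a_n,u_n-u\rangle \]
exist. If $\ell_1\leq0$, then $u_n\to u$ by (K2), and so $\ell_1=0$. Thus $\ell_1\geq0$ in all cases. Lemma~\ref{lemBCP} gives $\ell_2\geq\|u-J_E(u+k-a)\|^2$. Since $\langle k_n-k,u_n\rangle\to\ell_1+\ell_2$, we obtain (i).

If $k_n\to k$, then $\ell_1=\ell_2=0$. Hence $u_n\to u$, $a\in D_cA(u)$ and $k-a\in E(u)$. This proves (ii).
\end{proof}

\subsection{Existence of a differentiable branch and sensitivity analysis}

\begin{theorem}\label{main}
Assume that:
\begin{enumerate}
\item[{\rm(i)}] $x$ is differentiable at $t=0$, with $h:=x'(0)$;
\item[{\rm(ii)}] $A$ satisfies {\rm(K)};
\item[{\rm(iii)}] $B$ has a maximal monotone proto-derivative $E$ at $\bar y$ for $\bar v$;
\item[{\rm(iv)}] the linearized problem $h\in T(w)$, where $T:=D_cA+E$, has exactly one solution $w$.
\end{enumerate}
Assume also that one of the following holds:
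\begin{enumerate}
\item[{\rm(a)}] $T$ is monotone;
\item[{\rm(b)}] $A$ is semi-differentiable at $\bar y$, and $T^{-1}(k)$ has at most one element for every $k$ near $h$;
\item[{\rm(c)}] $T^{-1}$ is a single-valued and locally bounded map from $\HH$ to $\HH$.
\end{enumerate}
Then $S$ admits the derivative $w$.
\end{theorem}

For problem \eqref{VI}, with $A$ semi-differentiable and $\varphi$ a normalized second epi-derivative of $f$, the linearized problem reads
\[ \forall z\in\HH,\quad\langle D_sA(w),z-w\rangle+\varphi(z)-\varphi(w)\geq\langle x'(0),z-w\rangle .\]

\begin{proof}
Property (D2) follows from Lemma~\ref{lemcomp}(ii), with $\HH_0=\HH$ and $C_n=B_{\tau_n}$.

Suppose that (D1) fails. Then there are $r>0$ and $\tau_n\to0$ with
\begin{equation}\label{nosol}
\Sigma_{\tau_n}\cap\Ball(w,r)=\emptyset\quad\text{for all }n .
\end{equation}
Write $A_n:=A_{\tau_n}$, $J_n:=J_{B_{\tau_n}}$ and $h_n:=h_{\tau_n}$. By (K1), after decreasing $r$ and discarding finitely many indices, each $A_n$ is defined and bounded on $\Ball(w,r)$. Choose $\gamma\in E(w)$ with $h-\gamma\in D_cA(w)$, and put $z_0:=w+\gamma$. Then $J_E(z_0)=w$.

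\medskip
\noindent\emph{Step 1: Galerkin approximation.}
There is a separable closed subspace $\HH_0\neq\{0\}$, containing $z_0$, $h$ and all the $h_n$, such that
\[ J_n(\HH_0)\subset\HH_0\quad\text{and}\quad A_n(\HH_0\cap U_{\tau_n})\subset\HH_0\quad\text{for all }n.\]
Indeed, start from a nonzero separable closed subspace containing these vectors, and repeatedly take the closed span of the current subspace and of its images under all $J_n$ and $A_n$. Separability is preserved, because a demicontinuous map sends a separable set into the weak closure of a countable set. The closure of the union of these subspaces is invariant, by demicontinuity and because $U_{\tau_n}$ is open.

Let $(V_m)$ be a nondecreasing sequence of nonzero finite-dimensional subspaces of $\HH_0$, containing $z_0$ and $h$, with dense union. Let $\Pi_m$ be the orthogonal projection of $\HH$ onto $V_m$. The map $\Pi_mJ_n\Pi_m$ is firmly nonexpansive. It is therefore the resolvent of a maximal monotone operator $C_{n,m}$, whose domain lies in $V_m$. As $m\to\infty$, it converges to $J_n$ pointwise on $\HH_0$.

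We claim that for each $n$ there is $m\geq n$ such that
\begin{equation}\label{nosol2}
h_n\in A_n(u)+C_{n,m}(u)\quad\text{has no solution in }\Ball(w,r).
\end{equation}
Otherwise, for some fixed $n$, there are solutions $u_m\in\Ball(w,r)$ for all $m\geq n$. Along a subsequence, $u_m\rightharpoonup u\in\Ball(w,r)$ and $A_n(u_m)\rightharpoonup a$. Lemma~\ref{lemBCP} yields
\[ \limsup_m\langle A_n(u_m),u_m-u\rangle\leq-\|u-J_n(u+h_n-a)\|^2 .\]
By pseudomonotonicity, $a=A_n(u)$ and the left-hand side is $0$. Hence $u\in\Sigma_{\tau_n}$, contrary to \eqref{nosol}.

Fix such an index $m=m(n)$, and put $F_n:=V_{m(n)}$, $P_n:=\Pi_{m(n)}$ and $C_n:=C_{n,m(n)}$. On $\HH_0$ we have $P_n\to\Id$ and $J_n\to J_E$ pointwise, and $J_E(\HH_0)\subset\HH_0$. All these maps are nonexpansive, so $J_{C_n}\to J_E$ pointwise on $\HH_0$. For $z\in F_n$, define
\[ p_n(z):=P_nJ_n(z),\qquad N_n(z):=P_nA_n(p_n(z))+z-p_n(z).\]
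Put $w_n:=p_n(z_0)$, so that $w_n\to w$, and
\[ \Omega_n(\sigma):=\{z\in F_n\mid\|p_n(z)-w_n\|<\sigma\}\qquad(\sigma>0).\]
This set is open in $F_n$ and contains $z_0$. On its boundary, $\|p_n(z)-w_n\|=\sigma$. For fixed $\sigma$ and large $n$, the map $P_nA_n$ is continuous on the compact set $F_n\cap\Ball(w_n,\sigma)$. Thus $N_n$ is continuous and $N_n-\Id$ is bounded on $\overline{\Omega_n(\sigma)}$, as required in Section~\ref{secdeg}.

Let $k\in\HH_0$ and $u=p_n(z)$. If $N_n(z)=P_nk$, then $P_n(u+k-A_n(u))=z$, so $u=J_{C_n}(u+k-A_n(u))$. In other words,
\begin{equation}\label{link}
N_n(z)=P_nk\ \Longrightarrow\ k\in A_n(p_n(z))+C_n(p_n(z)).
\end{equation}
In particular, Lemma~\ref{lemcomp} applies to $u_n=p_n(z_n)$ and $k_n=N_n(z_n)$ whenever $z_n\in\overline{\Omega_n(\sigma)}$ and $(k_n)$ converges weakly. Since $T^{-1}(h)=\{w\}$, part (ii) of the lemma gives $\eta_0>0$ such that, for large $n$,
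\begin{equation}\label{gap}
\|N_n(z)-h\|>\eta_0\quad\text{for all }z\in\partial\Omega_n(1).
\end{equation}

It suffices to find $\sigma>0$ such that
\begin{equation}\label{goal}
\deg(N_n,\Omega_n(\sigma),P_nh_n)\neq0\quad\text{for infinitely many }n.
\end{equation}
Indeed, \eqref{link} then provides a bounded sequence of solutions of $h_n\in A_n(u)+C_n(u)$. It converges to $w$ by Lemma~\ref{lemcomp}(ii), which contradicts \eqref{nosol2}.

\medskip
\noindent\emph{Step 2: a regularized map of degree one.}
Put $\gamma_n:=z_0-w_n\to\gamma$. For $z\in F_n$ and $u=p_n(z)$, firm nonexpansiveness gives
\begin{equation}\label{firm}
\langle z-z_0,u-w_n\rangle\geq\|u-w_n\|^2 .
\end{equation}
Equivalently, $\langle z-u-\gamma_n,u-w_n\rangle\geq0$. As $u-w_n\in F_n$, it follows that
\[ \langle N_n(z)-h,u-w_n\rangle\geq\langle A_n(u)+\gamma_n-h,u-w_n\rangle .\]
We use this to choose $\rho\in(0,1]$ and $\eta>0$ such that, for large $n$,
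\begin{equation}\label{lower}
\langle N_n(z)-h,p_n(z)-w_n\rangle\geq-\eta\rho/2\quad\text{for all }z\in\overline{\Omega_n(\rho)} .
\end{equation}
In cases (a) and (c), take $\rho=1$ and $\eta$ large. This is possible because, by (K1), $\langle A_n(u_n),u_n-w_n\rangle$ cannot tend to $-\infty$ along a subsequence with $(u_n)$ bounded. In case (b), first take $\eta\leq\eta_0$ so small that $T^{-1}(k)$ has at most one element for $k\in\Ball(h,\eta)$. Since $D_sA(w)=h-\gamma$, we can then take $\rho$ so small that $\|A_n(u)+\gamma_n-h\|\leq\eta/2$ on $\Ball(w_n,\rho)$ for large $n$.

Put $\lambda:=\eta/\rho$ and $\Psi_n:=N_n+\lambda(p_n-w_n)$. Let $z\in\partial\Omega_n(\rho)$. By \eqref{lower} and \eqref{firm}, both $\Psi_n(z)-h$ and $z-z_0$ have a positive scalar product with $p_n(z)-w_n$. The linear homotopy between these two maps gives, for large $n$,
\begin{equation}\label{degone}
\deg(\Psi_n,\Omega_n(\rho),h)=1 .
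\end{equation}

\medskip
\noindent\emph{Step 3: conclusion in case} (a).
We show that, for large $n$, the maps $N_n+s\lambda(p_n-w_n)$, $s\in[0,1]$, omit $h$ on $\partial\Omega_n(1)$. Otherwise, along a subsequence, there are $s_n\to s$ and $z_n\in\partial\Omega_n(1)$ such that $u_n:=p_n(z_n)\rightharpoonup u$ and
\[ k_n:=N_n(z_n)=h-s_n\lambda(u_n-w_n)\rightharpoonup k:=h-s\lambda(u-w).\]
Here $\langle k_n-k,u_n\rangle=-s\lambda\|u_n-u\|^2+o(1)$, so Lemma~\ref{lemcomp}(i) gives $k_n\to k$. Lemma~\ref{lemcomp}(ii) then gives $k\in T(u)$ and $\|u-w\|=1$. Monotonicity of $T$ yields $0\leq\langle k-h,u-w\rangle=-s\lambda$. Thus $s=0$ and $u\in T^{-1}(h)$, contrary to (iv).

By \eqref{degone}, $\deg(N_n,\Omega_n(1),h)=1$. Since $P_nh_n\to h$, \eqref{gap} gives \eqref{goal} with $\sigma=1$.

\medskip
\noindent\emph{Step 4: an approximate inverse.}
From now on assume (b) or (c). In both cases, $T^{-1}(k)$ has at most one element for $k\in\Ball(h,\eta)$. For $k\in F_n$, put
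\[ Q_n(k):=\{p_n(z)\mid z\in\overline{\Omega_n(\rho)},\ \|N_n(z)-k\|\leq1/n\}\subset\Ball(w_n,\rho).\]
Let $(\psi_i)$ be a locally finite continuous partition of unity on $F_n$ whose supports have diameter at most $1/n$. If the support of $\psi_i$ contains a point $N_n(z)$ with $z\in\overline{\Omega_n(\rho)}$, choose one such $z$ and put $v_i:=p_n(z)$. Otherwise put $v_i:=w_n$. The map $g_n:=\sum_i\psi_iv_i$ is continuous and bounded on $F_n$. For every $k\in N_n(\overline{\Omega_n(\rho)})$, the point $g_n(k)$ lies in the convex hull of $Q_n(k)$. Define
\[ G_n(k):=k+\lambda(g_n(k)-w_n),\qquad \Phi_{n,s}:=s\Psi_n+(1-s)\,G_n\circ N_n .\]

\smallskip
\noindent\emph{Claim. Suppose that $\Phi_{n,s_n}(z_n)=h$ along a subsequence, with $s_n\in[0,1]$ and $z_n\in\overline{\Omega_n(\rho)}$. Then, along a further subsequence, $N_n(z_n)\to k$ and $p_n(z_n)\to u$, where}
\[ \|k-h\|<\eta,\qquad T^{-1}(k)=\{u\},\qquad\|u-w\|<\rho .\]

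To prove this, put $k_n:=N_n(z_n)$ and $\bar u_n:=s_np_n(z_n)+(1-s_n)g_n(k_n)$. Then $\bar u_n$ is a convex combination of points of $Q_n(k_n)$, and
\begin{equation}\label{zero}
k_n-h=-\lambda(\bar u_n-w_n).
\end{equation}
Thus $(k_n)$ is bounded, and we may assume that $k_n\rightharpoonup k$. Choose $u_n\in Q_n(k_n)$ with $\langle k_n-k,u_n\rangle\leq\langle k_n-k,\bar u_n\rangle$. By \eqref{link}, $A_n(u_n)+C_n(u_n)$ contains a point of $F_n$ within $1/n$ of $k_n$. Lemma~\ref{lemcomp}(i) and \eqref{zero} therefore give
\[ 0\leq\liminf\langle k_n-k,\bar u_n\rangle=-\lambda^{-1}\limsup\|k_n-k\|^2 .\]
Hence $k_n\to k$.

By \eqref{lower}, every $v\in Q_n(k_n)$ satisfies $\langle k_n-h,v-w_n\rangle\geq-\eta\rho/2-\rho/n$. The same holds for $v=\bar u_n$. With \eqref{zero}, this gives $\|k-h\|^2\leq\lambda\eta\rho/2=\eta^2/2$. So $T^{-1}(k)$ has at most one element. By Lemma~\ref{lemcomp}(ii), it has exactly one element $u$, and every sequence of points chosen in $Q_n(k_n)$ converges to $u$. Equivalently, $\sup_{v\in Q_n(k_n)}\|v-u\|\to0$. Consequently $p_n(z_n)\to u$ and $\bar u_n\to u$. Finally, \eqref{zero} gives $\|u-w\|=\|k-h\|/\lambda<\rho$. The claim is proved.

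\smallskip
By the claim, for large $n$ the homotopy $\Phi_{n,s}$ omits $h$ on $\partial\Omega_n(\rho)$. Hence $\deg(G_n\circ N_n,\Omega_n(\rho),h)=1$ by \eqref{degone}. By \eqref{product}, there is $k_n^*\in F_n$ with
\begin{equation}\label{kstar}
G_n(k_n^*)=h\quad\text{and}\quad\deg(N_n,\Omega_n(\rho),k_n^*)\neq0 .
\end{equation}
In particular $k_n^*=N_n(z_n)$ for some $z_n\in\Omega_n(\rho)$, and $\Phi_{n,0}(z_n)=h$. We apply the claim again and pass to a subsequence along which $k_n^*\to k^*$, with $\|k^*-h\|<\eta$, $T^{-1}(k^*)=\{u^*\}$ and $\|u^*-w\|<\rho$.

\medskip
\noindent\emph{Step 5: conclusion in cases} (b) \emph{and} (c).
There is $\sigma\geq\rho$ such that, for large $n$, the segment $[k_n^*,P_nh_n]$ does not meet $N_n(\partial\Omega_n(\sigma))$. In case (b), take $\sigma=1$ and use \eqref{gap} together with $\eta\leq\eta_0$. In case (c), $T^{-1}$ is bounded on the compact segment $[k^*,h]$. Take $\sigma>1$ with $\|T^{-1}(k)-w\|<\sigma$ on this segment, and use Lemma~\ref{lemcomp}(ii).

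By the same lemma, solutions $z_n\in\overline{\Omega_n(\sigma)}$ of $N_n(z_n)=k_n^*$ satisfy $p_n(z_n)\to u^*$. For large $n$, they therefore all lie in $\Omega_n(\rho)$. Homotopy invariance, excision and \eqref{kstar} give
\[ \deg(N_n,\Omega_n(\sigma),P_nh_n)=\deg(N_n,\Omega_n(\sigma),k_n^*)=\deg(N_n,\Omega_n(\rho),k_n^*)\neq0 .\]
This is \eqref{goal}, and the proof is complete.
\end{proof}

In two important situations, the restriction in (D2) to solutions at distance $O(t)$ can be dropped.

\begin{proposition}\label{propall}
Under the assumptions of Theorem~\ref{main}, the estimate
\begin{equation}\label{all}
\sup_{y\in S(t)}\|y-\bar y-tw\|=o(t)
\end{equation}
holds if each $A(t,\cdot)$ is monotone. It also holds, after shrinking $U$, if $A$ and $B$ are $t$-independent and $T^{-1}(0)=\{0\}$.
\end{proposition}

\begin{proof}
Let $A(t,\cdot)$ be monotone. Two points of $S(t)$ lie in the interior of a closed ball $K\subset U$. The operator $A(t,\cdot)+\partial\delta_K+B(t,\cdot)$ is then maximal monotone, and it agrees with $A(t,\cdot)+B(t,\cdot)$ in the interior of $K$. Hence $S(t)$ is convex. If \eqref{all} failed, there would be $\varepsilon>0$ and $\tau_n\to0$ such that $\Sigma_{\tau_n}\not\subset\Ball(w,\varepsilon)$. By (D1) and convexity, $\Sigma_{\tau_n}$ would contain a point at distance exactly $\varepsilon$ from $w$ for large $n$. This contradicts (D2).

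In the second case, by (D2) it suffices to exclude sequences $\tau_n\to0$ and $y_n\in S(\tau_n)$ with $r_n:=\|y_n-\bar y\|\to0$ and $r_n/\tau_n\to\infty$. For such sequences, the unit vectors $u_n:=(y_n-\bar y)/r_n$ satisfy
\[ \frac{\tau_n}{r_n}h_{\tau_n}\in A_{r_n}(u_n)+B_{r_n}(u_n).\]
Lemma~\ref{lemcomp}(ii) would then give a unit vector in $T^{-1}(0)$.
\end{proof}

\begin{remark}
Suppose that $A$ is as in Proposition~\ref{propK}(i), and that assumptions (i) and (iii) of Theorem~\ref{main} hold. Then $D_sA$ is continuous and strongly monotone, so $T$ is maximal monotone and strongly monotone. Thus (ii), (iv) and (a) hold automatically. This recovers the main theorems of \cite{AB,AR} and, along rays in the parameter space, \cite[Theorem~12]{W}. Lipschitz continuity of $A$ is not used.
\end{remark}

\subsection{Necessity of the assumptions}
We begin with a characterization for a fixed pair $(A,B)$.

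\begin{corollary}\label{coriff}
Let $A$ be semi-differentiable at $\bar y$ and satisfy {\rm(K)}. Let $B$ have a maximal monotone proto-derivative $E$ at $\bar y$ for $\bar v$. Then the following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $S$ admits a derivative for every $x$ that is differentiable at $0$ and satisfies $x(0)=A(0,\bar y)+\bar v$;
\item[{\rm(ii)}] for every $h\in\HH$, the inclusion $h\in D_sA(w)+E(w)$ has exactly one solution.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{main}(b) shows that (ii) implies (i). Assume (i). A solution in (ii) exists by (D1) and Lemma~\ref{lemcomp}(ii), applied with $x(t)=x(0)+th$. Given any solution $w$, put $\zeta:=w+h-D_sA(w)$ and $u_\tau:=J_{B_\tau}(\zeta)$. Then $u_\tau\to w$, and $u_\tau$ solves the rescaled problem with right-hand side $h_\tau:=A_\tau(u_\tau)+\zeta-u_\tau\to h$. If there were two solutions, we could define $h_\tau$ from the first for rational $\tau$ and from the second for irrational $\tau$. Then (D2) would fail for $x(\tau)=x(0)+\tau h_\tau$.
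\end{proof}

We now return to \eqref{VI}, and fix only $A$ and $\bar y$. For $\varphi\in\Gamma_0(\HH)$, we say that $\mathcal P(\varphi)$ holds if $S$ admits a derivative for all data $(f,x)$ such that $x$ is differentiable at $0$, $\bar v=x(0)-A(0,\bar y)\in\partial f(0,\bar y)$, and $\varphi$ is a normalized second epi-derivative of $f$ at $\bar y$ for $\bar v$.

\begin{theorem}\label{converse}
Under the standing assumptions on $A$:
\begin{enumerate}
\item[{\rm(i)}] $A$ satisfies {\rm(K)} if and only if $\mathcal P(\delta_{\{w\}})$ holds for every $w\in\HH$;
\item[{\rm(ii)}] if $A$ satisfies {\rm(K)} and $\varphi\in\Gamma_0(\HH)$, then $\mathcal P(\varphi)$ holds if and only if $(D_cA+\partial\varphi)^{-1}$ is a single-valued and locally bounded map from $\HH$ to $\HH$.
\end{enumerate}
\end{theorem}

\begin{proof}
The ``if'' part of (ii) is Theorem~\ref{main}(c). Under (K) we have $D_cA(w)\neq\emptyset$, so $(D_cA+\partial\delta_{\{w\}})^{-1}$ is the constant map $w$. This gives the ``only if'' part of (i).

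For the remaining implications we first draw a consequence of $\mathcal P(\varphi)$. Let $\varphi_\tau\in\Gamma_0(\HH)$ Mosco converge to $\varphi$, and let $h_\tau\to h$. Set $f(0,\cdot):=0$, $x(0):=A(0,\bar y)$ and
\[ f(\tau,y):=\tau^2\varphi_\tau\Big(\frac{y-\bar y}{\tau}\Big),\qquad x(\tau):=x(0)+\tau h_\tau .\]
These data are admissible in $\mathcal P(\varphi)$, with $\bar v=0$ and $c_\tau=0$. Their rescaled problem is $h_\tau\in A_\tau(u)+\partial\varphi_\tau(u)$. Let $R(h)$ be the derivative obtained for the constant family $(\varphi,h)$. Then:
\begin{enumerate}
\item[$(*)$] Let $\tau_n$ decrease strictly to $0$, let $\varphi_n\in\Gamma_0(\HH)$ Mosco converge to $\varphi$, and let $h_n\to h$. For large $n$, the problems $h_n\in A_{\tau_n}(u)+\partial\varphi_n(u)$ have solutions that converge to $R(h)$. Moreover, every bounded sequence of solutions converges to $R(h)$.
\end{enumerate}
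To see this, apply $\mathcal P(\varphi)$ to the family equal to $(\varphi_n,h_n)$ at $\tau=\tau_n$ and to $(\varphi,h)$ elsewhere. Its derivative is $R(h)$, by (D2) along a sequence of parameters avoiding the $\tau_n$. By passing to subsequences, we may assume below that all sequences $(\tau_n)$ are strictly decreasing.

\medskip
\noindent\emph{The ``only if'' part of} (ii). By Lemma~\ref{lemcomp}(ii), $R(h)$ solves $h\in D_cA(w)+\partial\varphi(w)$. Let $w$ be any solution. There are $\tau_n\to0$ and $w_n\to w$ with $b_n:=h-A_{\tau_n}(w_n)\rightharpoonup b\in\partial\varphi(w)$. Put
\[ \varphi_n(v):=\max\{\varphi(v-w_n+w),\ \varphi(w)+\langle b_n,v-w_n\rangle\}.\]
Both terms equal $\varphi(w)$ at $v=w_n$, so $b_n\in\partial\varphi_n(w_n)$. The functions $\varphi_n$ Mosco converge to $\varphi$. Indeed, the lower bound follows from the first term, and
\[ \varphi_n(v+w_n-w)\to\max\{\varphi(v),\varphi(w)+\langle b,v-w\rangle\}=\varphi(v).\]
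By $(*)$, $w=\lim w_n=R(h)$. Hence $(D_cA+\partial\varphi)^{-1}=R$.

By the existence statement in $(*)$, there is $\varepsilon>0$ such that $k\in A_\tau(u)+\partial\varphi(u)$ has a solution in $\Ball(R(h),1)$ whenever $\tau<\varepsilon$ and $\|k-h\|<\varepsilon$. For fixed $k$, these solutions converge to $R(k)$ as $\tau\to0$. Thus $\|R(k)-R(h)\|\leq1$, and $R$ is locally bounded.

\medskip
\noindent\emph{The ``if'' part of} (i). Let $\tau_n\to0$, let $(u_n)$ be bounded and let $w_n\to w$. Put $a_n:=A_{\tau_n}(u_n)$ and $\pi_n:=\langle a_n,u_n-w_n\rangle$. We claim that $u_n\to w$ in each of the cases
\[ (\alpha)\quad \pi_n\to-\infty,\qquad\qquad(\beta)\quad u_n\rightharpoonup w\ \text{ and }\ \limsup\pi_n\leq0 .\]
Consider $\varphi_n:=\delta_{[w_n,u_n]}-\langle a_n,\cdot-w_n\rangle$. Then $0\in a_n+\partial\varphi_n(u_n)$ and $\varphi_n(w_n)=0$. Let $v_n=w_n+\theta_n(u_n-w_n)\rightharpoonup v$ along a subsequence, with $\theta_n\in[0,1]$. The values $\varphi_n(v_n)=-\theta_n\pi_n$ have a nonnegative lower limit. In case $(\beta)$, necessarily $v=w$. In case $(\alpha)$, if $v\neq w$, then $\liminf\theta_n>0$ and $\varphi_n(v_n)\to+\infty$. In both cases $\varphi_n$ Mosco converges to $\delta_{\{w\}}$. For this limit $R(0)=w$, so $(*)$ proves the claim.

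Case $(\beta)$ with $w_n=w$ is (K2). Suppose that (K1) fails. Along a subsequence, $(\pi_n)$ is then bounded above and $\|a_n\|\to\infty$. Put $e_n:=\|a_n\|^{-3/2}a_n$, so that $e_n\to0$ and $\langle a_n,e_n\rangle\to+\infty$. Case $(\alpha)$, with $w_n+e_n$ in place of $w_n$, gives $u_n\to w$. Take a unit vector $d$. After changing its sign and passing to a subsequence, $\langle a_n,d\rangle\geq0$. Case $(\alpha)$, with $u_n+d+e_n$ in place of $w_n$, now gives $u_n\to w+d$. This is a contradiction.
\end{proof}

\section{Applications to minimization and obstacle problems}\label{sec5}

\subsection{Convex minimization without strong convexity}
In \cite[Section~5.1]{AB}, the gradient of the smooth term is required to be of class $C^1$, uniformly Lipschitz continuous and uniformly strongly monotone. Here it is differentiable at one point only, and its derivative may have a nontrivial kernel.

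\begin{proposition}
Let $f(t,\cdot)\in\Gamma_0(\HH)$, let $g(t,\cdot)$ be convex and differentiable on $\HH$, and let $x$ be differentiable at $0$. Let $S(t)$ be the set of minimizers of $f(t,\cdot)+g(t,\cdot)-\langle x(t),\cdot\rangle$, and let $\bar y\in S(0)$. Assume that:
\begin{enumerate}
\item[{\rm(i)}] $\nabla_yg$ is Fr\'echet differentiable at $(0,\bar y)$, and $L:=\nabla^2_{yy}g(0,\bar y)$ is the sum of a coercive and a compact operator;
\item[{\rm(ii)}] $f$ has a normalized second epi-derivative $\varphi$ at $\bar y$ for $x(0)-\nabla_yg(0,\bar y)$;
\item[{\rm(iii)}] the function $u\mapsto\varphi(u)+\frac12\langle Lu,u\rangle+\langle\nabla^2_{ty}g(0,\bar y)-x'(0),u\rangle$ has a unique minimizer $w$.
\end{enumerate}
Then $S(t)\neq\emptyset$ for small $t$, and \eqref{all} holds.
\end{proposition}

\begin{proof}
The map $A:=\nabla_yg$ is monotone and demicontinuous in $y$, and it satisfies (K) by Proposition~\ref{propK}(iii). The operator $T$ is the subdifferential of the convex function in (iii). Apply Theorem~\ref{main}(a) and Proposition~\ref{propall}.
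\end{proof}

\subsection{A nonmonotone and non-Lipschitz obstacle problem}
Let $\mathcal O\subset\R^d$ be open and bounded, with $d\leq3$. Let $U=\HH=H^1_0(\mathcal O)$, identified with its dual. Define
\[ \langle A(y),z\rangle:=\int_{\mathcal O}a(\nabla y)\cdot\nabla z+\int_{\mathcal O}g(y)z .\]
Here $a:\R^d\to\R^d$ is $C^1$, Lipschitz continuous and strongly monotone, and $g:\R\to\R$ is continuous with at most linear growth. Let $C=\{z\in\HH\mid z\geq\psi\text{ a.e.}\}$ with $\psi\in\HH$, and let $f(t,\cdot):=\delta_{C+t\chi}$ with $\chi\in\HH$. Let $x$ be differentiable at $0$, and let $\bar y$ solve \eqref{VI} at $t=0$.

We assume that there is $m\in L^2(\mathcal O)$ such that, for almost every $\omega\in\mathcal O$, the function $g$ is differentiable at $\bar y(\omega)$ and
\begin{equation}\label{dom}
|g(\bar y(\omega)+s)-g(\bar y(\omega))|\leq m(\omega)|s|\quad\text{for all }s\in\R .
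\end{equation}
Let $\mathcal K$ be the intersection of $\bar v^\perp$ with the tangent cone to $C$ at $\bar y$, and put
\[ q(u,z):=\int_{\mathcal O}a'(\nabla\bar y)\nabla u\cdot\nabla z+\int_{\mathcal O}g'(\bar y)uz .\]

\begin{proposition}
Assume that one of the following holds:
\begin{enumerate}
\item[{\rm(i)}] $\mathcal K$ is a subspace, and $u=0$ is its only element such that $q(u,\cdot)$ vanishes on $\mathcal K$;
\item[{\rm(ii)}] $q(u,u)>0$ for all nonzero $u$ in the closure of $\mathcal K-\mathcal K$.
\end{enumerate}
Then $S$ admits a derivative. It is the unique $w\in\chi+\mathcal K$ such that
\[ \forall z\in\chi+\mathcal K,\quad q(w,z-w)\geq\langle x'(0),z-w\rangle .\]
\end{proposition}

\begin{proof}
The principal part of $A$ is Lipschitz continuous and strongly monotone. It is semi-differentiable by dominated convergence. The lower-order part is sequentially weak-to-strong continuous, so the standing assumptions hold.

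Let $\tau_n\to0$ and $u_n\rightharpoonup u$ in $\HH$. Then $u_n\to u$ in $L^4$. By \eqref{dom} and dominated convergence along subsequences,
\[ \frac{g(\bar y+\tau_nu_n)-g(\bar y)}{\tau_n}\to g'(\bar y)u \]
in $L^{4/3}$, and hence in $H^{-1}$. Thus $A$ satisfies (K) by Proposition~\ref{propK}(i) and (ii). It is semi-differentiable, and $D_sA$ is the operator associated with $q$. This operator is the sum of a coercive and a compact one.

The set $C$ is polyhedric, and $\proj_C$ has the directional derivative $\proj_{\mathcal K}$ at $\bar y+\bar v$ \cite{Mig,Har}. Therefore
\[ J_{B_\tau}(z)=\chi+\frac{\proj_C(\bar y+\bar v+\tau(z-\chi))-\bar y}{\tau}\to\chi+\proj_{\mathcal K}(z-\chi),\]
that is, $E=\partial\delta_{\chi+\mathcal K}$.

The linearized problem is uniquely solvable for every right-hand side. In case (i), this is the Fredholm alternative on $\mathcal K$. In case (ii), $q$ is a positive definite compact perturbation of a coercive form on the closure of $\mathcal K-\mathcal K$. It is therefore coercive there, and the Lions--Stampacchia theorem applies. We conclude by Theorem~\ref{main}(b).
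\end{proof}

\begin{example}
Let $g(s)=-\mu|s|^\theta$, with $\mu>0$ and $0<\theta<1$. Since $|r^\theta-1|\leq|r-1|$ for $r\geq0$, the assumptions on $g$ hold as soon as $|\bar y|^{\theta-1}\in L^2(\mathcal O)$. Every neighborhood of $\bar y$ contains a function $y$ that vanishes on a nonempty open subset of $\mathcal O$. For a nonzero test function $z\geq0$ supported there,
\[ \varepsilon^{-1}\langle A(y+\varepsilon z)-A(y),z\rangle\to-\infty\quad\text{as }\varepsilon\downarrow0 .\]
Hence $A$ is neither monotone nor Lipschitz continuous on any neighborhood of $\bar y$. In case (i) of the proposition, $q$ may also be indefinite on $\mathcal K$.
\end{example}

\section{Additional comments}\label{sec6}
In the examples below, $U=\HH$, $B=0$, $\bar y=0$, and $A$ is semi-differentiable.

\subsection{Comments on condition (K)}
Theorem~\ref{converse} quantifies over $f$. It does not assert that (K) is needed for each individual function. However, (K) cannot be omitted even when $f=0$ and $A$ is linear, monotone and uniformly Lipschitz continuous.

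Let $\HH=\ell^2$, with canonical basis $(e_n)$. Put $A(0,\cdot)=\Id$ and $A(t,y)=y-\langle y,e_n\rangle e_n$ with $n=\lceil1/t\rceil$. Then $T=\Id$. Yet if $x(t)=th$ and no coordinate of $h$ vanishes, $S(t)$ is empty for every $t>0$.

\subsection{Comments on the nonmonotone case}
Let $\HH=\R$ and $x=0$. For $A(t,y)=|y|+t^2$, assumptions (i)--(iv) of Theorem~\ref{main} hold, but $S(t)=\emptyset$ for $t>0$. Thus uniqueness for the single right-hand side $x'(0)$ does not suffice when $T$ is not monotone.

For $A(0,y)=y$ and $A(t,y)=y-y^3/t$, we have $T=\Id$ and $S(t)=\{0,\pm\sqrt t\}$. Thus, outside the situations of Proposition~\ref{propall}, the restriction in (D2) to solutions at distance $O(t)$ cannot be removed in general.

\end{document}
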